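# A short proof of a corrected targeted exploration guarantee for systems with non-stochastic disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Venkatasubramanian, Köhler, Cannon and Allgöwer that four linear matrix inequalities (LMIs) on a multi-sine input guarantee a prescribed least-squares accuracy under energy-bounded disturbances. We keep their setting: a stable linear system, known bounds on its transfer matrices, no transient error, and input spectral lines equal to the designed amplitudes. As printed in the arXiv version, the theorem is false. After conjugating two matrices in one LMI, we prove it with no additional hypothesis by evaluating the LMIs at explicit vectors. The same computation proves the printed version under an inequality on its tuning parameter $\epsilon$, which always holds for $\epsilon\le 1/5$. A counterexample with $\epsilon=1/2$ shows that some change to the printed statement is necessary.

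*Key words:* Experiment design, least squares, energy-bounded disturbances, linear matrix inequalities

## 1 Introduction

How well a system can be identified depends on the input used in the experiment. Targeted exploration chooses this input in advance, so that the estimate reaches a prescribed accuracy for every system compatible with the prior knowledge. For Gaussian and sub-Gaussian disturbances, such inputs can be computed from LMIs that bound the Gram matrix of the data from below [3, 4].

For energy-bounded disturbances, the parameters consistent with the data form an ellipsoid whose radius depends on the data [5]. Venkatasubramanian, Köhler, Cannon and Allgöwer encode this radius in a lifted data matrix [2], and derive from it a robust design with four coupled LMIs [1, Theorem 13]. Their proof, the only one we know of, passes through six auxiliary results. Its main difficulty is to control the spectral content of the lifted matrix.

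In this paper, we show that no estimate of the lifted data matrix is needed. Its contribution to the LMIs cancels on an explicit subspace. What remains is a lower bound on the ordinary Gram matrix, and this bound already gives the desired accuracy.

The statement needs one correction, since [1, Theorem 13] is false as printed. Under the premises of [1], collected in Assumptions 1–3 and (8) below, we prove the following.

- If two matrices in the first LMI are replaced by their complex conjugates, the theorem holds in full, for every value of the tuning parameter $\epsilon\in(0,1)$.
- With the LMIs exactly as printed, it holds when $\epsilon\le(1-\epsilon)\|\Gamma_{\rm x}\|$, where $\Gamma_{\rm x}$ bounds the transfer matrix from disturbance to state. The numerical study in [1] meets this inequality.
- With the LMIs as printed and no such restriction, it fails for a system with one state and two inputs.

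Section 2 states the problem and Section 3 recalls a least-squares bound. Section 4 derives the guarantee, and Section 5 gives the counterexample. All references to [1] concern its arXiv version; we have not compared it with the journal version.

## 2 Problem statement

**Notation:** We write $A^\top$, $A^{\mathsf H}$ and $A^*$ for the transpose, the conjugate transpose and the entrywise conjugate. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_{\rm F}$, and $\|v\|_P^2=v^{\mathsf H}Pv$ for $P\succeq0$. The pair $(v,s)$ denotes a stacked column vector, $\mathrm{vec}$ stacks columns, and $\mathbf 1_L$ is the all-ones vector. A block marked $\star$ follows from Hermitian symmetry.

*Amplitude of a spectral line:* For a sequence $f_0,\dots,f_{T-1}$ and $\omega\in\Omega_T:=\{0,1/T,\dots,(T-1)/T\}$, let

$$\bar f(\omega):=\frac1T\sum_{k=0}^{T-1}f_ke^{-j2\pi\omega k}.\tag{1}$$

For distinct $\omega_1,\dots,\omega_L\in\Omega_T$, Parseval's identity gives

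$$\sum_{i=1}^L\|\bar f(\omega_i)\|^2\le\frac1T\sum_{k=0}^{T-1}\|f_k\|^2.\tag{2}$$

### 2.1 Setting

The system is

$$x_{k+1}=A_{\rm tr}x_k+B_{\rm tr}u_k+w_k,\qquad x_0=0,\tag{3}$$

with measured state $x_k\in\mathbb R^{n_{\rm x}}$ and input $u_k\in\mathbb R^{n_{\rm u}}$. Put $n_\phi=n_{\rm x}+n_{\rm u}$, $n_\theta=n_{\rm x}n_\phi$ and $\theta_{\rm tr}=\mathrm{vec}([A_{\rm tr},B_{\rm tr}])$.

**Assumption 1.** For a known $\gamma_{\rm w}>0$, we have $\sum_{k=0}^{T-1}\|w_k\|^2\le\gamma_{\rm w}$.

**Assumption 2.** The matrix $A_{\rm tr}$ is Schur stable, and $\theta_{\rm tr}$ belongs to a known ellipsoid $\mathbf\Theta_0=\{\theta:\|\theta-\hat\theta_0\|_{D_0\otimes I_{n_{\rm x}}}\le1\}$ with $D_0\succ0$.

**Exploration goal:** Given $D_{\rm des}\succ0$ with Cholesky factorization $D_{\rm des}=R^\top R$, the estimate $\hat\theta_T$ should satisfy

$$(\theta_{\rm tr}-\hat\theta_T)^\top(D_{\rm des}\otimes I_{n_{\rm x}})(\theta_{\rm tr}-\hat\theta_T)\le1.\tag{4}$$

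### 2.2 Exploration strategy

Fix distinct frequencies $\omega_1,\dots,\omega_L\in\Omega_T$ and put $z_i=e^{j2\pi\omega_i}$. The input is

$$u_k=\sum_{i=1}^La_i\cos(2\pi\omega_ik),\qquad a_i\in\mathbb R^{n_{\rm u}},\tag{5}$$

and the design variable is $U_{\rm e}=\mathrm{diag}(a_1,\dots,a_L)\in\mathbb R^{Ln_{\rm u}\times L}$. Applying (1) to (3) gives

$$(z_iI-A_{\rm tr})\bar x(\omega_i)=B_{\rm tr}\bar u(\omega_i)+\bar w(\omega_i)-\tfrac{z_i}{T}(x_T-x_0).$$

The last term produces the transient error.

**Assumption 3.** (i) The spectral lines of the input are $\bar u(\omega_i)=a_i$. (ii) The transient error vanishes, i.e., $x_T=x_0$.

**Remark 4.** Both parts are premises of [1]: part (i) is asserted in its Section 2.2, and part (ii) is its Assumption 8. For the input (5), $\bar u(\omega_i)$ is the mean of the amplitudes assigned to $\omega_i$ and to $-\omega_i \bmod 1$, where an unselected frequency has amplitude zero. Thus (i) holds exactly when these two amplitudes agree. Our proofs use the input only through (i), so they apply to any real input with these spectral lines.

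## 3 Preliminaries on data-driven uncertainty quantification

Let $\phi_k=(x_k,u_k)$ and $\Phi=[\phi_0,\dots,\phi_{T-1}]$. The least-squares estimate is $\hat\theta_T=\mathrm{vec}([\hat A_T,\hat B_T])$, where

$$[\hat A_T,\hat B_T]=[x_1,\dots,x_T]\,\Phi^\top(\Phi\Phi^\top)^{-1}.\tag{6}$$

We need only the following classical fact about it (cf. [5]).

**Lemma 5.** *Let Assumption 1 hold. If $\Phi\Phi^\top\succeq\gamma_{\rm w}D_{\rm des}$, then (6) is well defined and satisfies (4).*

**Proof.** Let $E=[\hat A_T,\hat B_T]-[A_{\rm tr},B_{\rm tr}]$ and $W=[w_0,\dots,w_{T-1}]$. Then $E\Phi=W\Phi^\top(\Phi\Phi^\top)^{-1}\Phi$ is $W$ times an orthogonal projector. Hence

$$\gamma_{\rm w}\,\mathrm{tr}(ED_{\rm des}E^\top)\le\|E\Phi\|_{\rm F}^2\le\|W\|_{\rm F}^2\le\gamma_{\rm w}.$$

The trace is the left-hand side of (4). $\square$

## 4 Targeted exploration

Section 4.1 introduces the transfer matrices and their bounds. Section 4.2 gives a spectral condition that implies the goal, and Section 4.3 shows that the LMIs enforce this condition.

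### 4.1 Bounds on transfer matrices

Define

$$Y_{{\rm x},i}=(z_iI-A_{\rm tr})^{-1},\quad V_{{\rm x},i}=Y_{{\rm x},i}B_{\rm tr},\quad V_{\phi,i}=\begin{bmatrix}V_{{\rm x},i}\\ I_{n_{\rm u}}\end{bmatrix},\quad Y_{\phi,i}=\begin{bmatrix}Y_{{\rm x},i}\\0\end{bmatrix}.$$

Under Assumptions 2 and 3,

$$\bar\phi(\omega_i)=V_{\phi,i}a_i+Y_{\phi,i}\bar w(\omega_i).\tag{7}$$

Let $V_{\rm x}=\mathrm{diag}(V_{{\rm x},1},\dots,V_{{\rm x},L})$ and $V_\phi=[V_{\phi,1},\dots,V_{\phi,L}]$, and form $Y_{\rm x}$ and $Y_\phi$ in the same way. Let $\hat V_{\rm x}$ and $\hat V_\phi$ be the corresponding matrices for $\hat\theta_0$. As in [1, (35)–(36)], the prior knowledge enters through given matrices $\tilde\Gamma_{\rm x},\tilde\Gamma_\phi,\Gamma_{\rm x},\Gamma_\phi$ with

$$\begin{aligned}(V_{\rm x}-\hat V_{\rm x})(V_{\rm x}-\hat V_{\rm x})^{\mathsf H}&\preceq\tilde\Gamma_{\rm x},&\qquad Y_{\rm x}Y_{\rm x}^{\mathsf H}&\preceq\Gamma_{\rm x},\\(V_\phi-\hat V_\phi)(V_\phi-\hat V_\phi)^{\mathsf H}&\preceq\tilde\Gamma_\phi,& Y_\phi Y_\phi^{\mathsf H}&\preceq\Gamma_\phi.\end{aligned}\tag{8}$$

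### 4.2 A sufficient condition based on spectral lines

Fix $\epsilon\in(0,1)$ and put

$$g=\frac{\gamma_{\rm w}}T,\qquad F=V_\phi U_{\rm e},\qquad\Lambda=g\Big(\frac{D_{\rm des}}{1-\epsilon}+\frac{\Gamma_\phi}{\epsilon}\Big).\tag{9}$$

**Proposition 6.** *Let Assumptions 1–3 and (8) hold. If $FF^{\mathsf H}\succeq\Lambda$, then the estimate (6) satisfies (4).*

**Proof.** Let $v\in\mathbb R^{n_\phi}$. By (7), the row $[v^\top\bar\phi(\omega_i)]_{i=1}^L$ is $v^\top F$ plus the row $[v^\top Y_{\phi,i}\bar w(\omega_i)]_{i=1}^L$. By (8) and (2), the squared norm of the latter is at most $\|v\|_{\Gamma_\phi}^2\sum_i\|\bar w(\omega_i)\|^2\le g\|v\|^2_{\Gamma_\phi}$. Therefore (2) and the triangle inequality give

$$\frac{\|\Phi^\top v\|}{\sqrt T}\ge\|F^{\mathsf H}v\|-\sqrt g\,\|v\|_{\Gamma_\phi}\ge\|v\|_\Lambda-\sqrt g\,\|v\|_{\Gamma_\phi}\ge\sqrt g\,\|v\|_{D_{\rm des}}.$$

The last step uses $\alpha^2/(1-\epsilon)+\beta^2/\epsilon\ge(\alpha+\beta)^2$. Thus $\Phi\Phi^\top\succeq\gamma_{\rm w}D_{\rm des}$, and Lemma 5 applies. $\square$

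### 4.3 Exploration LMIs

Let $n_Z=n_\phi+n_\theta n_\phi$, and split $I_{n_Z}=[J_1,J_2]$ after column $n_\phi$. Put $c=\|\Gamma_{\rm x}\|\|D_{\rm des}\|+\|\Gamma_\phi\|$. For arbitrary linearization points $\hat U\in\mathbb R^{Ln_{\rm u}\times L}$ and $\hat Z\in\mathbb C^{n_Z\times Ln_\theta}$, define

$$P_1=\begin{bmatrix}0&(U_{\rm e}\mathbf 1_L\otimes I_{n_\phi})RJ_1^\top\\ \star&0\end{bmatrix},\qquad P_2=\begin{bmatrix}0&(U_{\rm e}\otimes I_{n_\theta})\hat Z^{\mathsf H}\\ \star&-\hat Z\hat Z^{\mathsf H}-\frac{gc}\epsilon I\end{bmatrix},$$

$$P_3=\begin{bmatrix}U_{\rm e}\hat U^\top+\hat UU_{\rm e}^\top-\hat U\hat U^\top&0\\0&-J_1\Lambda J_1^\top\end{bmatrix}.$$

The uncertainty is described by matrices of the form

$$\Pi(K,\hat V,\Gamma)=\begin{bmatrix}-I&\hat V^{\mathsf H}K^{\mathsf H}\\ \star&K(\Gamma-\hat V\hat V^{\mathsf H})K^{\mathsf H}\end{bmatrix}.$$

The quadratic form of this matrix at $(\eta,\xi)$ equals

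$$\|K^{\mathsf H}\xi\|_\Gamma^2-\|\eta-\hat V^{\mathsf H}K^{\mathsf H}\xi\|^2.\tag{10}$$

Let $(M,\hat M,\tilde\Gamma_M)$ be either $(V_{\rm x},\hat V_{\rm x},\tilde\Gamma_{\rm x})$ or its entrywise conjugate. In both cases, (8) gives $(M-\hat M)(M-\hat M)^{\mathsf H}\preceq\tilde\Gamma_M$. Set

$$\begin{aligned}\Pi_1&=\Pi(\hat Z,\ \hat M\otimes I_{n_\phi},\ \tilde\Gamma_M\otimes I_{n_\phi}),\\ \Pi_2&=\Pi(J_2,\ \hat V_\phi\otimes I_{n_\theta},\ \tilde\Gamma_\phi\otimes I_{n_\theta}),\\ \Pi_3&=\Pi(J_1,\ \hat V_\phi,\ \tilde\Gamma_\phi).\end{aligned}$$

The unknowns are $U_{\rm e}$, Hermitian matrices $\bar D_i\in\mathbb C^{n_Z\times n_Z}$ and scalars $\tau_i\ge0$. The exploration LMIs are

$$\begin{gathered}S_i:=(1-\epsilon)P_i-\mathrm{diag}(0,\bar D_i)-\tau_i\Pi_i\succeq0,\qquad i=1,2,3,\\ \bar D_1+\bar D_2+\bar D_3\succeq0.\end{gathered}\tag{11}$$

For the unconjugated triple, (11) is exactly [1, (43)–(44)], where $\bar W_\phi=g\Gamma_\phi$ and $\bar W_Z=gcI$. We call this the *printed form*. We call (11) with the conjugated triple the *corrected form*. It replaces $\hat V_{\rm x},\tilde\Gamma_{\rm x}$ by $\hat V_{\rm x}^*,\tilde\Gamma_{\rm x}^*$ in $S_1$ and changes nothing else.

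**Theorem 7.** *Let Assumptions 1–3 and (8) hold, and let $\epsilon\in(0,1)$. Suppose that either*

*(a) the LMIs (11) hold in corrected form, or*

*(b) the LMIs (11) hold in printed form and $\epsilon\le(1-\epsilon)\|\Gamma_{\rm x}\|$.*

*Then the estimate (6) obtained with the input (5) satisfies the exploration goal (4).*

Appendix A contains the proof. Evaluating and adding the three LMIs $S_i\succeq0$ gives one scalar inequality. The state is part of the regressor $\phi$, so in case (a) the lifted terms in this inequality can be made to cancel. This leaves $FF^{\mathsf H}\succeq\Lambda$.

**Remark 8.** (The condition in (b)) For an eigenvalue $\lambda$ of $A_{\rm tr}$, (8) gives $\|\Gamma_{\rm x}\|\ge|z_i-\lambda|^{-2}>1/4$. Hence the condition always holds for $\epsilon\le1/5$.

Suppose next that cyclically consecutive frequencies are at most $1/3$ apart. Then some $z_i$ lies within angle $\pi/3$ of $\lambda$, so $|z_i-\lambda|^2\le1-|\lambda|+|\lambda|^2\le1$. The condition then holds for all $\epsilon\le1/2$. This includes the choice in [1, Section 5] of twenty equally spaced frequencies and $\epsilon=1/2$.

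The proof also shows that one small LMI can replace all four.

**Corollary 9.** *Let Assumptions 1–3 and (8) hold, and let $\epsilon\in(0,1)$ and $\tau_3\ge0$. The LMI*

$$(1-\epsilon)\,\mathrm{diag}\big(U_{\rm e}\hat U^\top+\hat UU_{\rm e}^\top-\hat U\hat U^\top,\,-\Lambda\big)-\tau_3\Pi(I,\hat V_\phi,\tilde\Gamma_\phi)\succeq0,\tag{12}$$

*of size $Ln_{\rm u}+n_\phi$, implies (4). Every solution of (11) in corrected form satisfies (12).*

### 4.4 Discussion

*Comparison with the original proof:* The argument in [1] describes the ellipsoid of non-falsified parameters (Lemma 6). Repeated Schur complements then yield a condition on a lifted data matrix $Z$ (Theorem 7 there). Next, the spectral content of $Z$ and its disturbance part are bounded (second halves of Lemmas 9 and 10). These bounds are carried through Propositions 11 and 12 to the LMIs.

Here a projection replaces the ellipsoid and the Schur complements, and one test vector replaces the analysis of $Z$. We retain the Parseval bound on $\Phi\Phi^\top$, two completions of squares, and the elementary direction of the S-procedure, all of which are written out.

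*Origin of the correction:* When $x_T=x_0$, the row $[x_1^\top,\dots,x_T^\top]$ in $Z$ has spectral lines $z_i\bar x(\omega_i)^\top$. In [1, (30)] they are entered as $\bar x(\omega_i)^{\mathsf H}$, so the second inequality of [1, Lemma 9] does not follow from Parseval's identity. The corrected form restores the transpose, which also appears in the computation in [1, Appendix A]. Theorem 7(a) shows that omitting the factor $z_i$ does not affect the final guarantee.

*Limitations:* Assumption 3 is an idealization inherited from [1], and we do not remove it. Transient errors are treated in [4] for sub-Gaussian disturbances. We do not claim that the condition in Theorem 7(b) is sharp.

*Related works:* Lemma 5 also follows from Fogel's ellipsoid [5], whose squared radius is at most $\gamma_{\rm w}$, as recalled in [1, Section 3]. The use of spectral lines comes from [6]. Proposition 6 adapts [3, Lemma 2] and the first halves of [1, Lemmas 9 and 10]. The LMI (12) has the same shape as the Gaussian design [3, (31)]. For pointwise bounded disturbances, [7, Lemmas 19 and 20] likewise obtains accuracy from a lower bound on the smallest singular value of the data. Our contributions are the reduction of (11) to a bound of this kind and the counterexample below.

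## 5 Numerical example

This section shows that the printed form alone does not imply (4).

*Problem setup:* Take

$$A_{\rm tr}=0.9,\quad B_{\rm tr}=[1,\ 0],\quad T=\gamma_{\rm w}=12,\quad D_{\rm des}=110I_3,\quad\epsilon=\tfrac12.$$

Let $\omega_i=(3+i)/12$ and $y_i=(z_i-0.9)^{-1}$ for $i=1,\dots,5$. Choose

$$a_1=a_5=(\alpha,0),\quad a_2=a_4=(\beta,0),\quad a_3=(0,10),\quad w_k=(-1)^k,$$

where $\beta$ is determined from $\alpha$ by

$$2\alpha\operatorname{Re}y_1+2\beta\operatorname{Re}y_2+y_3=0.\tag{13}$$

Every $\operatorname{Re}y_i$ is negative, so $\beta$ is well defined and $|\beta|\to\infty$ as $\alpha\to\infty$.

**Proposition 10.** *For all sufficiently large $\alpha$, there are a prior set $\mathbf\Theta_0$, bounds (8) valid on all of $\mathbf\Theta_0$, and points $\hat U,\hat Z$ with the following properties. Assumptions 1–3 hold, and (11) in printed form is feasible with the above amplitudes. However, the left-hand side of (4) equals $1.1$.*

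Appendix B contains the proof. The disturbance is one tenth of the second input, so least squares attributes it to that input, however large $\alpha$ is. The printed LMIs nevertheless treat a large first input as reducing this error.

## 6 Conclusion

Under the premises of [1], the corrected exploration LMIs imply $\Phi\Phi^\top\succeq\gamma_{\rm w}D_{\rm des}$, and the accuracy guarantee follows by projection. The printed LMIs give the same guarantee when $\epsilon\le(1-\epsilon)\|\Gamma_{\rm x}\|$, but not in general. For design, the single LMI (12) suffices, and it admits every input that the corrected LMIs admit.

## A Proofs of Theorem 7 and Corollary 9

**Proof of Theorem 7.** By Proposition 6, it suffices to show $FF^{\mathsf H}\succeq\Lambda$. For $\xi=(v,s)\in\mathbb C^{n_\phi}\times\mathbb C^{n_\theta n_\phi}$, put

$$h=\hat Z^{\mathsf H}\xi,\qquad p=(MU_{\rm e}\mathbf 1_L)\otimes(Rv),\qquad q=(F^{\mathsf H}\otimes I_{n_\theta})s.$$

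Evaluate the quadratic form of $S_i$ at $(\eta_i,\xi)$, where

$$\eta_1=(M^{\mathsf H}\otimes I_{n_\phi})h,\qquad\eta_2=(V_\phi^{\mathsf H}\otimes I_{n_\theta})s,\qquad\eta_3=V_\phi^{\mathsf H}v.\tag{A.1}$$

By (10) and (8), the form of $\Pi_i$ is nonnegative there. Hence $S_i\succeq0$ gives

$$\begin{aligned}\xi^{\mathsf H}\bar D_1\xi/(1-\epsilon)&\le2\operatorname{Re}(h^{\mathsf H}p),\\ \xi^{\mathsf H}\bar D_2\xi/(1-\epsilon)&\le2\operatorname{Re}(h^{\mathsf H}q)-\|h\|^2-\tfrac{gc}\epsilon\|\xi\|^2,\\ \xi^{\mathsf H}\bar D_3\xi/(1-\epsilon)&\le v^{\mathsf H}(FF^{\mathsf H}-\Lambda)v.\end{aligned}\tag{A.2}$$

The third line also uses $(U_{\rm e}-\hat U)(U_{\rm e}-\hat U)^\top\succeq0$. By (11), the left-hand sides have a nonnegative sum. Since $2\operatorname{Re}\big(h^{\mathsf H}(p+q)\big)-\|h\|^2\le\|p+q\|^2$, we obtain

$$v^{\mathsf H}(FF^{\mathsf H}-\Lambda)v+\|p+q\|^2\ge\tfrac{gc}\epsilon\|\xi\|^2.\tag{A.3}$$

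**Case (a).** Let $C=[I_{n_{\rm x}},\,0]$, so that $V_{{\rm x},i}=CV_{\phi,i}$. Since $M=V_{\rm x}^*$ and $U_{\rm e}$ is real,

$$MU_{\rm e}\mathbf 1_L=\mathrm{vec}(CF^*)=(F^{\mathsf H}\otimes I_{n_{\rm x}})\,\mathrm{vec}(C).$$

For any $v$, the choice $s=-\mathrm{vec}(C)\otimes(Rv)$ therefore gives $q=-p$. Then (A.3) yields $FF^{\mathsf H}\succeq\Lambda$.

**Case (b).** Take $v=0$, so that $p=0$, and let $s$ be arbitrary. Then (A.3) states that $FF^{\mathsf H}\otimes I_{n_\theta}\succeq\frac{gc}\epsilon I$. Since $\|\Gamma_{\rm x}\|/\epsilon\ge1/(1-\epsilon)$,

$$FF^{\mathsf H}\succeq\frac{gc}\epsilon I\succeq g\Big(\frac{\|D_{\rm des}\|}{1-\epsilon}+\frac{\|\Gamma_\phi\|}\epsilon\Big)I\succeq\Lambda.\qquad\square$$

**Proof of Corollary 9.** Evaluating (12) at $(V_\phi^{\mathsf H}v,v)$ gives $FF^{\mathsf H}\succeq\Lambda$, as in the third line of (A.2). Proposition 6 then gives (4).

Now let (11) hold in corrected form, and for a given $v$ choose $\xi$ as in Case (a). The first two lines of (A.2) give $\xi^{\mathsf H}(\bar D_1+\bar D_2)\xi\le0$, so $\xi^{\mathsf H}\bar D_3\xi\ge0$. For every $\eta$, the form of (12) at $(\eta,v)$ is the form of $S_3$ at $(\eta,\xi)$ plus $\xi^{\mathsf H}\bar D_3\xi$. It is therefore nonnegative. $\square$

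## B Proof of Proposition 10

**Proof.** We check the assumptions, the estimation error and the LMIs in turn.

**Part I.** Assumption 1 holds with equality, $A_{\rm tr}$ is Schur stable, and Assumption 3(i) holds by Remark 4. The sequence

$$x_k=2\operatorname{Re}(\alpha y_1z_1^k+\beta y_2z_2^k)+y_3(-1)^k$$

solves the recursion in (3) and has period 12. By (13), it starts at $x_0=0$. Thus Assumption 3(ii) holds.

Since $\operatorname{Re}z_i\le-1/2$, we have $|y_i|^2\le1/2.71<0.4$. Hence $\Gamma_{\rm x}=0.4I_5$ and $\Gamma_\phi=2I_3$ satisfy their bounds in (8) strictly. With these choices,

$$g=1,\qquad gc/\epsilon=92,\qquad\Lambda=224I_3.$$

**Part II.** For $\alpha\beta\ne0$, the spectral lines $\alpha(y_1,1,0)$, $\beta(y_2,1,0)$ and $(y_3,0,10)$ of $\phi$ span $\mathbb C^3$. So $\Phi$ has full row rank. The second input equals $10w_k$, so the model $[0.9,\ 1,\ 0.1]$ fits the data exactly and is the estimate (6). The left-hand side of (4) is $110\cdot0.1^2=1.1$.

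**Part III.** Let $N\in\mathbb C^{4\times5}$ consist of the row $\sqrt{110}\,(V_{\rm x}U_{\rm e}\mathbf 1_5)^{\mathsf H}$ placed above $F$. Its third column is $(0,0,0,10)$. For $i\neq3$, its $i$th column is $(\sqrt{110}\,y_i^*,\,y_i,\,1,\,0)$ times $\alpha$ or $\beta$. Hence $NN^{\mathsf H}=\mathrm{diag}(\Sigma,100)$ for a $3\times3$ matrix $\Sigma$.

The four points $y_i$, $i\ne3$, are distinct and lie on a circle, namely the image of the unit circle under $z\mapsto(z-0.9)^{-1}$. They are therefore not collinear, so the rows $(y_i^*)_{i\ne3}$, $(y_i)_{i\ne3}$ and $(1)_{i\ne3}$ are linearly independent. Consequently, $\lambda_{\min}(\Sigma)$ is at least a fixed positive multiple of $\min(\alpha^2,\beta^2)$. Fix any $\alpha$ so large that $\Sigma\succ316I_3$.

Choose $\hat\theta_0=\theta_{\rm tr}$, $\hat U=U_{\rm e}$ and $\hat Z=N\otimes I_3$. In the notation of Appendix A with $M=V_{\rm x}$, we then have $h=p+q$. The vectors $\eta_i$ in (A.1) are linear in $\xi$, so the form of $P_i$ at $(\eta_i,\xi)$ equals $\xi^{\mathsf H}Q_i\xi$ for a Hermitian matrix $Q_i$. These three forms are the right-hand sides of (A.2). Thus

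$$\begin{aligned}Q_1+Q_2+Q_3&=NN^{\mathsf H}\otimes I_3-92I+J_1(FF^{\mathsf H}-224I_3)J_1^\top\\&\succeq\mathrm{diag}(\Sigma-316I_3,\ 8)\otimes I_3\succ0.\end{aligned}$$

Set $\bar D_i=\frac12Q_i-\delta I$, with $\delta>0$ so small that $\bar D_1+\bar D_2+\bar D_3\succeq0$. Set $\tau_i=\tau$, $\tilde\Gamma_{\rm x}=\tau^{-2}I_5$ and $\tilde\Gamma_\phi=\tau^{-2}I_3$. By (10), the form of $S_i$ at an arbitrary vector $(\eta_i+e,\xi)$ is at least

$$(\delta-b/\tau)\|\xi\|^2-2b\|e\|\|\xi\|+(\tau-b)\|e\|^2,$$

where the constant $b$ does not depend on $\tau$, $e$ or $\xi$. For large $\tau$, this expression is nonnegative for all $e$ and $\xi$. Hence (11) holds in printed form.

Finally, all four bounds in (8) are strict at $\theta_{\rm tr}=\hat\theta_0$. By continuity, they hold throughout $\mathbf\Theta_0$ once $D_0$ is a sufficiently large multiple of the identity. Assumption 2 holds as well, since $\theta_{\rm tr}$ is the centre of $\mathbf\Theta_0$. $\square$
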